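# Short Proofs for Optimized Substructure Discovery in Ordered Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe, Kawasoe, Asai, Arimura and Arikawa proved two theorems on finding a labeled ordered tree that best separates positive from negative documents: a time bound for patterns of bounded size, and an inapproximability result for patterns of unbounded size. We give short, self-contained proofs of both. For patterns of size at most $k$ and documents of total size $N$ and branching at most $b$, one injection shows that their algorithm OPTT, implemented with one scan serving all labels, takes $O(k^2(4b)^{k-1}N)$ time. For unbounded pattern size and alphabet, a reduction from satisfiability to a sample of three documents shows that maximum agreement cannot be approximated in polynomial time within any factor below $3/2$ unless $\mathrm P=\mathrm{NP}$. This holds for trees of depth at most three, and also for trees of branching at most two. The earlier proof gave the factor $770/767$ and depended on the PCP theorem; ours needs only Cook's theorem.

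## 1 Introduction

Semi-structured documents such as XML pages are naturally modeled by labeled ordered trees. Given a collection of them, each marked positive or negative, one would like a tree pattern whose presence predicts the mark.

### Optimized Pattern Discovery

Abe *et al.* [1] studied the search for the best such pattern. Their paper proves two theorems of its own.

- **Bounded pattern size** [1, Theorem 3]. Their algorithm OPTT runs in $O(k^{k+1}b^kN)$ time, where $k$ bounds the pattern size, $b$ bounds the branching, and $N$ is the input size.
- **Unbounded pattern size** [1, Theorem 4]. If $\mathrm P\ne\mathrm{NP}$, maximum agreement over an unbounded alphabet has no polynomial time $(770/767-\varepsilon)$-approximation, even if the depth is at most three, or the branching is at most two.

### Main Results

Theorem 1 gives the time bound $O(k^2(4b)^{k-1}N)$, which implies the first result. Section 3.2 specifies the implementation to which it applies. The proof in [1] imports a cost analysis from [2] and then solves a recurrence. We instead name each item that the algorithm stores by a walk in the data and count the walks. No lemma on unique enumeration, duplicate removal or pruning is needed.

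Theorem 2 gives the second result with $3/2$ in place of $770/767$, and here the simplification is greater. The proof in [1] transfers a hardness result for Boolean conjunctions [3], which rests on the PCP theorem. We observe that it is already NP-hard to classify three documents correctly. A single mistake then costs a third of the sample, so no gap amplification is needed. The same argument covers both restrictions on shape, whereas the appendix of [1] gives no construction for branching two.

Appendix A raises $3/2$ to the optimal factor $2$ by using more documents. The two main proofs do not depend on it.

### Related Works

Rightmost expansion is due to Asai *et al.* [2] and Zaki [11], and the pruning rule of OPTT to Morishita and Sese [8]. Encoding a tree by its depth-first walk, as in Theorem 1, is classical.

The closest precedents for Theorem 2 concern exact consistency. Staworko and Wieczorek [10, Theorem 8.1] reduce satisfiability to the consistency of unordered twig queries, using one negative example. We follow their plan, in which the positive examples force an assignment and a single negative tree checks the clauses. For subsequence patterns, consistency is NP-complete with a bounded number of positive strings; see Fraser [6] and Ryzhikov *et al.* [9]. Our depth-three instance is such a string instance with the negative strings gathered under one root, and we claim no novelty for the string gadget. What we add is a version for ordered trees of either shape, and the observation that it yields inapproximability without the PCP theorem.

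Feldman [5] proved hardness within $2-\varepsilon$ for conjunctions, using PCP machinery. His result can replace [3] in the reduction of [1], which produces trees of depth two. The point of Appendix A is therefore its elementary proof rather than its constant. Komoto *et al.* [7] study the related problem of enumerating maximal and closed frequent trees of small height.

## 2 Preliminaries

### 2.1 Labeled Ordered Trees

All trees are rooted, their nodes carry labels, and the children of each node are ordered. The *size* of a tree is its number of nodes. Its *depth* is the largest number of nodes on a path from the root to a leaf, and its *branching* is the largest number of children of a node. We write $L(x)$ for the label of $x$ and $\pi^p(x)$ for its $p$-th ancestor, with $\pi^0(x)=x$.

A *matching* of a pattern $T$ into a tree $D$ is a label-preserving injection from the nodes of $T$ to those of $D$ such that each of the relations "is the parent of" and "is a left sibling of" holds between two nodes exactly when it holds between their images. Siblings need not be adjacent, and the root may be mapped anywhere. We say that $T$ *matches* $D$ if a matching exists. The empty pattern $\bot$ matches every tree.

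The image of a matching is connected, and matchings preserve distances. A matching remains valid if we delete leaves of $D$ outside its image.

### 2.2 Optimized Pattern Discovery

A *sample* is a set of trees, called *documents*, each marked positive or negative. A pattern splits the sample into matched and unmatched documents. Optimized pattern discovery asks for the pattern whose split has the best score, computed from the numbers of positive and negative documents in the two parts.

A pattern is *correct* on a positive document that it matches, and on a negative document that it does not match. Its *agreement* is the fraction of documents on which it is correct. The *maximum agreement problem* (MA) asks for a pattern of largest agreement. A *$\rho$-approximation algorithm* returns a pattern whose agreement is at least $1/\rho$ times the maximum.

The only external result we use is Cook's theorem [4]: satisfiability of CNF formulas is NP-complete, even with at most three literals per clause.

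## 3 The Mining Algorithm and Its Limits

We first describe OPTT and then prove the two theorems.

### 3.1 Enumeration by Rightmost Expansion

Let the rightmost branch of a pattern $S$ have $d$ nodes. For $0\le p<d$ and a label $\ell$, the *$(p,\ell)$-expansion* of $S$ adds a last child labeled $\ell$ to the $p$-th ancestor of the rightmost leaf. The new rightmost branch has $d-p+1$ nodes.

### 3.2 Occurrence Lists

With each pattern, OPTT keeps a list of the data nodes to which its rightmost leaf can be mapped. Patterns awaiting treatment are kept in a queue or a stack.

> **Algorithm OPTT**
>
> 1. Score $\bot$. Put each data node in the list of the one-node pattern with its label, and store these patterns.
> 2. While a stored pattern remains, remove one, say $S$, and score it from its list. Unless $S$ has size $k$ or is pruned, do the following for each $p=0,\dots,d-1$, where $d$ is the number of nodes on its rightmost branch.
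>    - For each $x$ in the list of $S$, *scan* the children $y$ of $\pi^p(x)$: all of them if $p=0$, and those to the right of $\pi^{p-1}(x)$ otherwise. Append each $y$ to the list of the $(p,L(y))$-expansion of $S$.
>    - Store the expansions whose lists are nonempty.
> 3. Return the best pattern scored.

*Duplicate detection* skips a scan with $p\ge1$ when the preceding item of the list has the same $p$-th ancestor.

This description fixes some details of the pseudocode in [1]. That pseudocode leaves the stop at size $k$ implicit, and writes the scan inside a loop over all labels. Read literally, the loop would repeat each scan once per label, a cost that the analysis in [1] does not count. We let one scan serve all labels, which produces the same nonempty lists. Patterns with empty lists, and their expansions, match no document and give the same trivial split as $\bot$, so we do not store them. The priority queue of results in [1] is asked only for its minimum, so one variable replaces it.

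We use a unit-cost RAM, with labels numbered within $1,\dots,N$. Each node points to its parent, first child, next sibling and document. The lists under construction are held in an array indexed by labels, of which only the used cells are cleared. Stamping documents counts the positive and negative documents met by a list in one pass. The score and the pruning test take constant time given these counts.

### 3.3 Analysis for Patterns of Bounded Size

**Theorem 1.** *Let $k,b\ge1$. On documents of total size $N$ and branching at most $b$, OPTT as specified above runs in time*
$$O\big(k^2(4b)^{k-1}N\big)\subseteq O\big(k^{k+1}b^kN\big).$$
*This holds for a queue or a stack, with or without pruning and duplicate detection.*

*Proof.* Call each item appended to a list an *entry*, counting repetitions separately. An entry is read once for scoring and starts at most $k$ scans, each of which climbs at most $k$ edges. Charge each child visited to the entry it creates, and the $O(k)$ cost of writing a pattern to its first entry. The time is then $O(k^2)$ per entry, so it suffices to count entries.

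We name each entry by a data node and a word over $\{\uparrow,1,\dots,b\}$. The entry of node $v$ in Step 1 is named by $v$ and the empty word. If a scan with parameter $p$ from the entry $(v,w)$ appends the $c$-th child, the new entry is named
$$(v,\ w\uparrow^p c).$$
Thus the word gives directions from $v$ to the node of the entry. Since $w$ does not end in an arrow, the new word determines $w$, $p$ and $c$. Each triple (entry, $p$, $c$) is used at most once, so by induction distinct entries have distinct names.

Suppose the pattern of an entry has size $j$, with $d$ nodes on its rightmost branch. By induction, the word has $j-1$ numbers and $j-d$ arrows. Append $d-1$ arrows, which return the walk to $v$. This step is reversible, and it gives a word with exactly $j-1$ numbers and $j-1$ arrows. Hence the number of entries is at most
$$N\sum_{j=1}^{k}\binom{2j-2}{j-1}b^{j-1}\ \le\ N\sum_{j=1}^k(4b)^{j-1}\ \le\ \tfrac43(4b)^{k-1}N .$$
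The second bound in the theorem follows from $4^{k-1}\le 2k^{k-1}$. □

For fixed $b$ this is $O(c^kN)$ with $c=5b$. A bound of this form is announced in the introduction of [1], but does not follow from the estimate proved there.

### 3.4 Analysis for Patterns of Unbounded Size

**Theorem 2.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $1\le\rho<3/2$. Then MA for labeled ordered trees of unbounded size over an unbounded alphabet has no polynomial time $\rho$-approximation algorithm. This holds even for samples of three documents, and even if all trees have depth at most three, or all trees have branching at most two.*

*Proof.* Let $F$ be a CNF formula with variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$, viewed as sets of literals. The labels are the $2n$ literals and two further symbols $\circ$ and $\#$. For a tree $A$ and a set $X$ of literals, let $A-X$ be $A$ without the leaves whose labels lie in $X$. The sample consists of the following documents.

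- **Positive:** a tree $A$ whose inner nodes are labeled $\circ$ and whose leaves read $x_1,\bar x_1,\dots,x_n,\bar x_n$ from left to right, with $x_i$ and $\bar x_i$ siblings.
- **Positive:** the tree $A'$ obtained from $A$ by exchanging $x_i$ and $\bar x_i$ for every $i$.
- **Negative:** a tree $B$ obtained by hanging $A-C_1,\dots,A-C_m$ from a tree of nodes labeled $\#$.

For depth three, give $A$ a single inner node and $B$ a single $\#$ node. For branching two, form $A$ by giving two children to each leaf of a binary tree with $n$ leaves, and let the $\#$ nodes form a path whose $j$-th node carries $A-C_j$. Both constructions take polynomial time.

*If $F$ is satisfiable, some pattern is correct on all three documents.* Let $Z$ be the set of false literals of a satisfying assignment, and let $T=A-Z$. This pattern obeys the chosen restriction on shape. One leaf of each adjacent pair remains, so $T$ also equals $A'-Z$, and it matches $A$ and $A'$. As $T$ is connected and has no $\#$, a matching into $B$ would lie within one $A-C_j$. This is impossible, because $T$ contains a true literal of $C_j$.

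*If a pattern $T$ is correct on all three documents, its literals are consistent and meet every clause.* If $T$ had nodes labeled $x_i$ and $\bar x_i$, the matching into $A$ would make the first a left sibling of the second, and the matching into $A'$ would make it a right sibling. If $T$ had no literal of $C_j$, its matching into $A$ would also be a matching into $A-C_j$, and hence into $B$.

Now run a $\rho$-approximation algorithm on the sample. If $F$ is satisfiable, the output has agreement at least $1/\rho>2/3$, so it is correct on all three documents. Thus $F$ is satisfiable exactly when the literals of the output are consistent and meet every clause. This test takes polynomial time, so $\mathrm P=\mathrm{NP}$. □

**Example 1.** For $F=(x_1\vee x_2)\wedge\bar x_1$, the sample of depth three is
$$A=\circ(x_1,\bar x_1,x_2,\bar x_2),\qquad A'=\circ(\bar x_1,x_1,\bar x_2,x_2),\qquad B=\#\big(\circ(\bar x_1,\bar x_2),\ \circ(x_1,x_2,\bar x_2)\big).$$
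The pattern $\circ(\bar x_1,x_2)$ is correct on all three documents.

## 4 Conclusion

Both theorems of [1] follow from direct arguments. With bounded pattern size, the entries that OPTT creates inject into short walks in the data. With unbounded pattern size and alphabet, two positive documents express the consistency of an assignment and one negative document expresses all the clauses, so NP-hardness alone gives a constant gap.

## A Appendix: The Optimal Factor

The better of $\bot$ and a single node with an unused label has agreement at least $1/2$, so the factor $2$ is achievable. No smaller constant is.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$ and let $1\le\rho<2$. Then MA with unbounded pattern size and alphabet has no polynomial time $\rho$-approximation algorithm, even if all trees have depth at most three, or all trees have branching at most two.*

*Proof.* Fix $s\ge2$ with $2s/(s+1)>\rho$, and let $F$ have $m$ clauses of at most three literals each. We construct positive documents $A_1,\dots,A_s$, with inner nodes labeled $\circ$, and a number $r\le s$. Say that a pattern *selects* a literal if at least $r$ of its nodes carry that label. The documents will have three properties.

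1. In each $A_j$, each literal labels exactly $r$ nodes, all of them leaves.
2. For each assignment, some pattern selects all true literals and matches every $A_j$.
3. A pattern that selects both $x_i$ and $\bar x_i$ matches at most one $A_j$.

*For depth three*, take $r=s$. Let $A_j$ be a root whose leaf children spell the blocks $x_i^{\,j}\,\bar x_i^{\,s}\,x_i^{\,s-j}$ for $i=1,\dots,n$. For property 2, take a root with $s$ copies of each true literal, in order. For property 3, a matching into $A_j$ must cover the whole $i$-th block. The corresponding nodes of the pattern therefore spell that block, which determines $j$.

*For branching two*, take $r=1$ and fix a binary tree with $n$ leaves. To form $A_j$, attach below its $i$-th leaf a path of $j$ nodes, which then forks into two paths of $s-j+1$ nodes ending in $x_i$ and $\bar x_i$. For property 2, attach instead one path of $s+1$ nodes ending in the true literal. For property 3, the distance between $x_i$ and $\bar x_i$ is $2(s-j+1)$, which determines $j$.

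A *piece* is a tree obtained from some $A_j$ by choosing a clause and deleting one leaf for each of its literals. There are at most $smr^3$ pieces. For $t=1,\dots,s$, form a negative document $B_t$ by hanging all pieces from one node, or from a path as in Theorem 2, using a new label $\#_t$ for these nodes. A pattern that matches some $A_j$ contains no $\#_t$, so it matches $B_t$ exactly when it matches a piece.

If $F$ is satisfiable, take the pattern of property 2 for a satisfying assignment. Every piece has only $r-1$ copies of some true literal, so the pattern matches no piece and has agreement $1$.

Conversely, let $T$ have agreement above $(s+1)/(2s)$. Then $T$ matches at least two $A_j$ and fails to match some $B_t$. By property 3, the literals it selects are consistent. If it selected no literal of some clause, its matching into an $A_j$ would miss a leaf for each literal of that clause. It would then match a piece, and hence every $B_t$, a contradiction.

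Since $1/\rho>(s+1)/(2s)$, the formula $F$ is satisfiable exactly when the literals selected by the output of a $\rho$-approximation algorithm are consistent and meet every clause. Hence such an algorithm would give $\mathrm P=\mathrm{NP}$. □
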